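# Optimal estimation of critical values for quantile and total time on test confidence bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider confidence bands of constant width for the quantile function and the total time on test transform on an interval $[0,b]$, $b\le1$. The observations have a density on $[0,1]$ that is bounded away from zero and Hölder continuous of order $s\le1$. Up to factors $n^{o(1)}$, we find the minimax rates for estimating the limiting critical value, for all such $s$, and the exact finite sample critical value, for $s\ne1/2$. For $s<1/2$, Efron's bootstrap estimates the exact value at the optimal rate. For every $s>1/2$ the optimal rate for the exact value is $n^{-1/2}$. The limiting value can be estimated at that rate only if $s\ge3/4$, and its exponent changes form infinitely often as $s\downarrow1/2$.

## 1. Introduction

A confidence band of constant width is determined by one number, its critical value, which usually depends on the unknown distribution. The bootstrap of Efron (1979) estimates this number by resampling. Bickel and Freedman (1981) proved that the estimate is consistent for the quantile function. The paper from which we start, cited as [B], did the same for the mean residual life function, the total time on test (ttt) transform and the Lorenz curve; see also S. Csörgő and Mason (1989). Accuracy is examined in [B] only by simulation, through the distance between bootstrapped and limiting critical values.

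More is known for real valued statistics. Beran (1982) showed that the bootstrap is asymptotically minimax in regular problems. For a single sample quantile, Singh (1981) found a bootstrap error of order about $n^{-1/4}$, Hall, DiCiccio and Romano (1989) studied the gain from smoothing, and Falk and Kaufmann (1991) expanded the coverage probability. For a band, substituting a density estimator into the limit process gives an error bound of the order of the uniform error of that estimator. We know of no earlier minimax theory for the critical values of these bands.

In this paper we determine how accurately any method can estimate them. Let $X_1,\dots,X_n$ be independent with distribution function $F$, quantile function $Q$ and density $f$ in

$$\mathcal F(s,L)=\{f\text{ a density on }[0,1]:\ L^{-1}\le f\le L,\ |f(t)-f(t')|\le L|t-t'|^s\},$$

where $0<s\le1$ and $L>1$. Write $F_n$ and $Q_n$ for the empirical versions of $F$ and $Q$. Fix $\kappa\in\{0,1\}$, $0<b\le1$ and $0<\alpha<1$, and put

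$$R_F(u)=\int_0^{Q(u)}(1-\kappa F(t))\,dt,\qquad M_n=n^{1/2}\sup_{0\le u\le b}|R_{F_n}(u)-R_F(u)|.\tag{1.1}$$

Thus $R_F$ is the quantile function if $\kappa=0$ and the ttt transform if $\kappa=1$. With $B$ a Brownian bridge and $q=1/f(Q)$, the statistic $M_n$ converges in distribution to

$$M(q)=\sup_{0\le u\le b}|\Lambda(qB)(u)|,\qquad\text{where }\ \Lambda v(u)=(1-\kappa u)v(u)+\kappa\int_0^uv.\tag{1.2}$$

Let $\Psi_n(f,x)$ and $\Psi(f,x)$ be the distribution functions of $M_n$ and $M(q)$. Their $(1-\alpha)$-quantiles are the *exact* critical value $c_n(f)$ and the *limiting* critical value $c(f)$. We study

$$\mathcal R_n(c)=\inf_{\hat c}\sup_{f\in\mathcal F(s,L)}E_f|\hat c-c(f)|$$

and the corresponding risk $\mathcal R_n(c_n)$. The infimum is over all estimators, which may depend on $s$ and $L$.

Several of our methods are borrowed. Taylor expansion about a pilot estimator, with some high frequency terms discarded, comes from the theory of integral functionals: Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). Priors with matching moments are used as in Lepski, Nemirovski and Spokoiny (1999). The threshold $1/2$ is familiar from first passage problems for Hölder curves (Lee (2016)). The new ingredient is a bound on derivatives of every order of a Gaussian band probability. We obtain it from Håstad's switching lemma, much as Mansour (1995) obtained bounds on Boolean Fourier coefficients.

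Section 2 states the results, Section 3 develops the tools, and Section 4 contains the proofs of the theorems.

## 2. Limiting and exact critical values

**2.1.** For $s>1/2$ and $k=1,2,\dots$ define

$$a_k=\frac{k}{2ks+k-1},\qquad \rho_k=a_k\Big(ks-\frac{k-1}2\Big)=\frac12-(k-1)\Big(a_k-\frac12\Big),\qquad \rho(s)=\min_{k\ge1}\rho_k.\tag{2.1}$$

**THEOREM 1.** *For $\kappa\in\{0,1\}$, $L>1$ and $0<s\le1$,*

$$\mathcal R_n(c)=\begin{cases}n^{-s/2+o(1)},& s\le1/2,\ b<1,\\ n^{-s/(2s+1)+o(1)},& s\le1/2,\ b=1,\\ n^{-\rho(s)+o(1)},& s>1/2,\ b\le1.\end{cases}$$

We have $\rho_1=1/2$, and for $k\ge2$ we have $\rho_k<1/2$ exactly when $s<(k+1)/(2k)$. Hence $\rho(s)=1/2$ if and only if $s\ge3/4$. Just below $3/4$ the exponent is $\rho_2=(4s-1)/(4s+1)$. It gives way to $\rho_3$ at $s=(5+\sqrt{73})/24\approx0.564$.

Each $\rho_k$ is nondecreasing in $s$ and tends to $k/(4k-2)$ as $s\downarrow1/2$. So $\rho(s)\to1/4$, the minimizing $k$ tends to infinity, and $\rho$ consists of infinitely many rational pieces. The $k$th piece is caused by paths of the limit process that come close to the edge of the band $k$ times in quick succession.

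**2.2.** Let $F_n^*$ be the empirical distribution function of a bootstrap sample of size $n$. Let $c_n^*$ be the conditional $(1-\alpha)$-quantile of $M_n^*=n^{1/2}\sup_{u\le b}|R_{F_n^*}(u)-R_{F_n}(u)|$.

**THEOREM 2.** *For $\kappa\in\{0,1\}$, $L>1$ and $0<s\le1$, $s\ne1/2$,*

$$\mathcal R_n(c_n)=\begin{cases}n^{-s/2+o(1)},& s<1/2,\ b<1,\\ n^{-1/4+o(1)},& s<1/2,\ b=1,\\ n^{-1/2+o(1)},& s>1/2,\ b\le1.\end{cases}$$

*In the first two cases the bootstrap critical value $c_n^*$ attains the rate.*

The exponent therefore jumps from $1/4$ to $1/2$ across $s=1/2$. The exact value is strictly easier to estimate than its limit when $1/2<s<3/4$, and also when $s<1/2$ and $b=1$. At $s=1/2$ we do not determine the exponent of $\mathcal R_n(c_n)$. Theorem 2 only places it in $[1/4,1/2]$.

**2.3.** In part of the range, a critical value estimated from the data gives better worst case coverage than exact knowledge of the limit law.

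**THEOREM 3.** *Let $\kappa\in\{0,1\}$, $L>1$, $0<b\le1$ and $1/2<s\le1$. There is an estimator $\hat c$ such that*

$$\sup_{f\in\mathcal F(s,L)}|\Pr\nolimits_f\{M_n\le\hat c\}-(1-\alpha)|\le n^{-1/2+o(1)}.$$

*If $s<3/4$, then*

$$\sup_{f\in\mathcal F(s,L)}|\Pr\nolimits_f\{M_n\le c(f)\}-(1-\alpha)|\ge n^{-\rho(s)-o(1)}.$$

The estimators for $s>1/2$ are built to establish rates. We make no claim about their behaviour in small samples.

## 3. Technical tools

Throughout, $n$ is large, $\lambda=\log n$, and $x$ lies in a fixed compact subset of $(0,\infty)$. The letter $C$ denotes constants independent of $n$, $f$ and $x$. We write $U\lesssim V$ if $U\le C_\gamma n^\gamma V$ for every $\gamma>0$. A quantity is *negligible*, written $O(n^{-\infty})$, if it is $O(n^{-K})$ for every $K$. An event is *overwhelming* if its complement has negligible probability. The supremum norm is $\|\cdot\|$ and the Hölder seminorm is $[\cdot]_s$.

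Let $U_n$ be the uniform empirical quantile function and $\beta_n(u)=n^{1/2}(u-U_n(u))$. The uniform empirical process and $\beta_n$ can each be coupled with a Brownian bridge to within $\lambda^2n^{-1/2}$, uniformly, with overwhelming probability (Komlós, Major and Tusnády (1975); M. Csörgő and Révész (1978)).

Integration by parts gives $R_F=\Lambda Q$, also for empirical distributions. If $r=\Lambda v$ and $u<1$, then

$$v(u)=\frac{r(u)}{1-\kappa u}-\kappa\int_0^u\frac{r(w)\,dw}{(1-\kappa w)^2},\qquad \Big|\kappa\int_0^uv\Big|\le\kappa u\sup_{[0,u]}|r|.\tag{3.1}$$

**LEMMA 1.** *Uniformly over $\mathcal F(s,L)$, the values $c(f)$ and $c_n(f)$ lie in a fixed interval $[x_0,x_1]\subset(0,\infty)$, and $|c_n(f)-c(f)|\lesssim n^{-s/2}$. Moreover,*

$$|\Psi(f,x)-\Psi(f,x')|\le C|x-x'|,\qquad|\Psi(f,x)-1+\alpha|\ge C^{-1}|x-c(f)|,\tag{3.2}$$

$$|\Psi_n(f,x)-1+\alpha|\ge C^{-1}|x-c_n(f)|-C\lambda^2n^{-1/2}.\tag{3.3}$$

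*The bounds (3.2) hold for the law of $M(q)$ whenever $q$ is continuous and $C^{-1}\le q\le C$.*

*Proof.* By (3.1), $C^{-1}|B(b/2)|\le M(q)\le C\|B\|$. This bounds $c(f)$ and keeps $\Psi(f,x/2)$ away from zero. Since $M(q)$ is a seminorm of a Gaussian process, $\log\Psi$ is concave in $x$. The Lipschitz bound follows.

Let $\Theta$ be any functional that is $C$-Lipschitz for the supremum norm. By the Gaussian isoperimetric inequality (Borell (1975)), the standard normal quantile of $\Pr\{\Theta(B)\le x\}$ grows in $x$ at rate at least $C^{-1}$. This proves the second bound in (3.2). It also gives the following fact.

(3.4) *If a random variable is within $\delta$ of $\Theta(B)$ outside an event of probability $\delta=o(1)$, then their $(1-\alpha)$-quantiles differ by at most $C\delta$.*

Extend $Q$ to an $L$-Lipschitz function on the line and put

$$y_n(u)=n^{1/2}\{Q(u-n^{-1/2}B(u))-Q(u)\}.\tag{3.5}$$

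Then $\sup_{[0,b]}|\Lambda y_n|$ is a $C$-Lipschitz functional of $B$. With overwhelming probability it is within $C\lambda^2n^{-1/2}$ of a copy of $M_n$ and within $\lambda^Cn^{-s/2}$ of $M(q)$. The remaining assertions follow. ∎

The next lemma removes the unknown time scale of the Gaussian process.

**LEMMA 2.** *Let $F$ and $\hat F$ have densities on $[0,1]$ between $(2L)^{-1}$ and $2L$, and let $[F-\hat F]_{1/2}\le\lambda^Cn^{-1/2}$. There are Brownian bridges $B$ and $\hat B$ such that $\|B(F)-\hat B(\hat F)\|\le\lambda^{C'}n^{-1/2}$ with overwhelming probability.*

*Proof.* Construct both processes by dyadic bisection from the same standard normal variables. If the halves of a dyadic interval $D$ have masses $m_1$ and $m_2$, the value at its midpoint is

$$(1-p)(\text{left value})+p(\text{right value})+\sigma\xi,\qquad p=\frac{m_1}{m_1+m_2},\quad\sigma^2=\frac{m_1m_2}{m_1+m_2}.$$

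Passing from $F$ to $\hat F$ changes $\sigma$ and $p|D|^{1/2}$ by at most $C[F-\hat F]_{1/2}$. With overwhelming probability, down to intervals of length $1/n$, every $|\xi|$ is at most $\lambda$ and every increment is at most $\lambda|D|^{1/2}$. Each of the $O(\lambda)$ levels then adds at most $C\lambda[F-\hat F]_{1/2}$ to the largest discrepancy. The oscillations within the last intervals are at most $\lambda n^{-1/2}$ with overwhelming probability. ∎

**LEMMA 3.** *Let $\xi$ be standard normal in $\mathbb R^d$, $d\le4n$. Let $A$ be a finite intersection of Borel sets, each depending on at most $C\lambda$ coordinates. Then for every $k$ and every $a\in\mathbb R^d$,*

$$\sum_{i_1,\dots,i_k}\big|\partial_{i_1}\cdots\partial_{i_k}\Pr\{\xi+a\in A\}\big|\le C_k\lambda^{2k}.$$

*Proof.* We use the switching lemma of Håstad (1987) in the form given in O'Donnell (2014, Section 4.4). Suppose a Boolean function is a conjunction of clauses of width at most $w$. Leave each variable free with probability $p$ and fix the others by fair coin tosses. Then the restricted function has decision tree depth at least $j$ with probability at most $(5pw)^j$.

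After translating $A$ we may take $a=0$. Let $\xi'$ be an independent copy of $\xi$, and let $\xi^U$ take its coordinates in $U$ from $\xi'$ and the others from $\xi$. Put

$$\Delta_S=\sum_{U\subset S}(-1)^{|U|}1_A(\xi^U).$$

Given the unordered pairs $\{\xi_i,\xi_i'\}$, the indicator $1_A(\xi)$ is a conjunction of clauses of width $w=C\lambda$ in $d$ fair bits. If $\Delta_S\ne0$, its restriction with free set $S$ has degree $|S|$, and hence depth $|S|$. The switching lemma gives

$$p^j(1-p)^{d-j}\sum_{|S|=j}\Pr\{\Delta_S\ne0\}\le(5pw)^j.$$

Letting $p\downarrow0$ shows that the sum is at most $(5w)^j$.

The derivative in the statement equals $E\,1_A(\xi)H(\xi)$. Here $H$ is a product of nonconstant Hermite polynomials, of total degree $k$, in the coordinates $S=\{i_1,\dots,i_k\}$. Since $H$ has mean zero in each of these coordinates, the derivative also equals $E\,\Delta_SH(\xi)$. Its absolute value is therefore at most $C_k\lambda^k\Pr\{\Delta_S\ne0\}+O(n^{-\infty})$. Summation completes the proof. ∎

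**A local model.** For the rest of this section $s>1/2$. We treat the two critical values together. Put $\varepsilon=0$ and $\Psi_*=\Psi$ for the limiting one, and $\varepsilon=n^{-1/2}$ and $\Psi_*=\Psi_n$ for the exact one.

Choose the integer $J_0$ with $n^{1/2}\le2^{J_0}<2n^{1/2}$, and let $J=2J_0$. Let $V_j$ be the space of continuous piecewise linear functions on $[0,1]$ with knots $i2^{-j}$. Put $V=V_J$ and call its knots the *grid*. Extend functions from $[0,1]$ to the line by repeated reflection, and define

$$g_h(t,\theta)=\theta\int_0^1h(t+\varepsilon\theta y)\,dy,\qquad\text{so that }\ \partial_\theta g_h(t,\theta)=h(t+\varepsilon\theta).$$

For positive $h$, let $Y_h(t,\cdot)$ be the inverse of $g_h(t,\cdot)$. We use the norm

$$N(h)=\|h\|+\sup_{|\theta|\le\lambda^2}\big\{[g_h(\cdot,\theta)]_{1/2}+n^{1/4}\|g_h(\cdot,\theta)\|\big\}.$$

Directly from the definition,

$$N(h)\lesssim[h]_{1/2}+n^{1/4}\|h\|,\qquad\text{and, if }\varepsilon>0,\quad N(h)\lesssim\|h\|+n^{1/2}\Big[\int_0^{\cdot}h\Big]_{1/2}.\tag{3.6}$$

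In particular $N(h)\le n^2\|h\|_1$ on $V$. We call $h\in V$ *small* if $N(h)\le n^{-\eta}$, where $\eta>0$ is fixed but arbitrary.

Fix a *reference density* $\hat f\in V$ with $(2L)^{-1}\le\hat f\le2L$ and $[\hat f]_s\le\lambda^C$. Let $\hat F$ be its distribution function, and let $Z\in V$ interpolate $\hat B(\hat F)$ on the grid.

Let $e_i$ run through the hat functions of $V_{J_0}$ at all interior knots and the hat functions of $V_j$ at odd knots, $J_0<j\le J$. A hat at level $j$ has height $2^{-j/2}$. These functions form a basis of $\{v\in V:v(0)=v(1)=0\}$, and at most $J+1$ of them are nonzero at any point. Their derivatives are orthogonal, except for neighbours at level $J_0$, so $\|\sum a_ie_i'\|_2^2\le4\sum a_i^2$.

The squared Cameron–Martin norm of $v$ for $Z$ is at most $2L\|v'\|_2^2$. Hence, for a small constant $\sigma_0>0$, we can write

$$Z=Z'+\sigma_0\sum_i\xi_ie_i,\qquad\tfrac12\operatorname{Cov}Z\le\operatorname{Cov}Z'\le\operatorname{Cov}Z,$$

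where $Z'$ is centred Gaussian and the $\xi_i$ are independent standard normal variables, independent of $Z'$. Put $I(t)=\int_0^tZ'$. Since $\sum_i(\int e_i)^2\le C/n$, the event

$$\Omega=\Big\{[Z]_{1/2}\le\lambda,\ [Z']_{1/2}\le\lambda,\ \|Z-Z'\|\le\lambda n^{-1/4},\ \Big\|I-\int_0^\cdot Z\Big\|\le\lambda n^{-1/2}\Big\}$$

is overwhelming. On $\Omega$, both $|Z(t)|$ and $|Z'(t)|$ are at most $\lambda d(t)$, where $d(t)=\min(t,1-t)^{1/2}$.

Put $A=1-\kappa\hat F$ and $\theta_\pm=(\pm x-\kappa I)/A$. For small $h$ write $Y(t)=Y_{\hat f+h}(t,Z(t))$, and define

$$E(T',x,h)=\{|A(t)Y(t)+\kappa I(t)|\le x\text{ at all grid points }t\le T'\}.$$

The constraint at $t$ says that $\theta_-(t)\le Y(t)\le\theta_+(t)$. Equivalently, the two *gaps*

$$g_{\hat f+h}(t,\theta_+(t))-Z(t)\qquad\text{and}\qquad Z(t)-g_{\hat f+h}(t,\theta_-(t))$$

are nonnegative. Finally, let $T$ be the grid point nearest to $\hat F^{-1}(b)$ if $b<1$, and nearest to $1-n^{-1/3}$ if $b=1$.

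**LEMMA 4.** *Let $h$ be small, let $t\le T'\le1-n^{-1/3}/2$ be grid points, and let $0\le y\le\lambda^Cn^{-1/2}$. With $w(t)=\{(1-t)/(T'-t+1/n)\}^{1/2}$,*

$$\Pr\{E(T',x,h),\text{ a gap at }t\text{ is at most }y\}\lesssim y\,w(t)/n+O(n^{-\infty}).$$

*Proof.* We treat the upper gap, the lower one being handled in the same way. Suppose that $\Omega$ and the event in question occur. Then $|\theta_+(t)|\le C\lambda d(t)+Cy$. Since $A\theta_++\kappa I=x$, this forces $t\ge\lambda^{-3}$, and also $1-t\ge\lambda^{-3}$ if $\kappa=0$.

Fix a small $\gamma>0$ and put $r=n^{-\gamma}(1-t)$. For $|t'-t|\le r$,

$$|\theta_+(t')-\theta_+(t)|=\frac{|\theta_+(t)(A(t)-A(t'))-\kappa(I(t')-I(t))|}{A(t')}\le\frac{C\lambda|t'-t|}{(1-t)^{1/2}}.$$

As $s>1/2$ and $h$ is small, the upper boundary $g_{\hat f+h}(\cdot,\theta_+(\cdot))$ changes by at most $\lambda^{-1}|t'-t|^{1/2}$ between $t$ and $t'$. So the following event occurs:

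$$D=\{Z(t')-Z(t)\le y+\lambda^{-1}|t'-t|^{1/2}\text{ for all grid points }t'\le T',\ |t'-t|\le r\}.$$

For a Brownian motion $W$, $y_1\ge n^{-1/2}$ and $R\le1$, we have

$$\Pr\{W(v)\le y_1+C\lambda^{-1}v^{1/2},\ v\le R\}\le C_\gamma(y_1R^{-1/2})^{1-\gamma}.$$

Indeed, the function $C\lambda^{-1}\{(v+1/n)^{1/2}-n^{-1/2}\}$ has bounded Cameron–Martin norm. The Cameron–Martin formula and Hölder's inequality therefore reduce the claim to the reflection principle for a constant boundary.

On the short window in $D$, the increments of $\hat B$ have a bounded density with respect to those of $W$. Passing from the grid to all times adds at most $\lambda n^{-1/2}$ to $y$, outside a negligible event. Applying the last bound on the two sides of $t$ gives

$$\Pr(D)\le C_\gamma n^{3\gamma}\frac{w(t)}{n(1-t)}.$$

Next choose a nonnegative $e\in V$ with $e(0)=e(1)=0$ and $\|e'\|_2\le\lambda^C$. If $1-t\ge\lambda^{-3}$, take $e=1$ on the window. Otherwise $\kappa=1$, and we take a hat of height one on $[0,1/2]$.

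Write $Z'=\zeta e+Z''$, where $\zeta$ is normal with variance at least $\lambda^{-C}$ and is independent of $Z''$ and the $\xi_i$. The event $D$ does not depend on $\zeta$. The upper gap at $t$ decreases in $\zeta$ at rate at least $1$ in the first case, and at least $C^{-1}/(1-t)$ in the second. In both cases its conditional probability of lying in $[0,y]$ is $\lesssim y(1-t)$. Multiplying by $\Pr(D)$ proves the lemma. ∎

We now define a smooth version of $\Pr E(T,x,h)$. Put $G'=AZ'/\hat f+\kappa I$, and let $S_\pm$ be the set of grid points $t\le T$ with $\pm G'(t)\ge x/2$. Write $\langle v\rangle_a$ for the truncation of $v$ to $[-a,a]$, and set

$$\theta(t)=\Big\langle\frac{\langle2G'(t)\rangle_x-\kappa I(t)}{A(t)}\Big\rangle_{\lambda^2d(t)},\qquad\theta(1)=0.$$

For every $h\in V$ define

$$\Pi_x(h)=\Pr\big\{[Z']_{1/2}\le\lambda,\ \ \pm\big(Z(t)-g_{\hat f+h}(t,\theta(t))\big)\le0\text{ for all }t\in S_\pm\big\}.$$

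This function is determined by the reference density. It does not involve $f$.

Let $h$ be small and let $\Omega$ occur. Then $\|AY+\kappa I-G'\|=o(1)$, so the upper constraints off $S_+$ and the lower constraints off $S_-$ hold automatically. On $S_\pm$ the function $\theta$ is the truncation of $\theta_\pm$. The truncation does not affect the constraint, because $|Y|\le C\lambda d$. Consequently

$$\Pi_x(h)=\Pr E(T,x,h)+O(n^{-\infty})\qquad\text{for small }h.\tag{3.7}$$

**PROPOSITION 1.** *Let $f\in\mathcal F(s,L)$ and let $h$ be small. Suppose that $\|f-\hat f-h\|$ and $[F-\hat F]_{1/2}$ are at most $\lambda^Cn^{-1/2}$. Then*

$$|\Psi_*(f,x)-\Pi_x(h)|\lesssim n^{-1/2},\qquad|\Psi_*(f,x)-\Psi_*(f,x')|\lesssim|x-x'|+n^{-1/2}.$$

*Proof.* For a function $z$ put

$$\Gamma z(t)=(1-\kappa F(t))Y_f(t,z(t))+\kappa\int_0^tz.$$

This map is $C$-Lipschitz for the supremum norm. If $\varepsilon=0$, the substitution $u=F(t)$ gives $M(q)=\sup_{t\le Q(b)}|\Gamma(B(F))(t)|$.

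If $\varepsilon=n^{-1/2}$, put $Z_n=n^{1/2}(F_n-F)$. Then $Q(F_n(t))=t+\varepsilon Y_f(t,Z_n(t))$, and so

$$n^{1/2}\Big\{R_F(F_n(t))-\int_0^t(1-\kappa F_n)\Big\}=\Gamma Z_n(t)+O(\varepsilon\|Z_n\|^2).$$

All spacings of the sample are at most $\lambda^2/n$ with overwhelming probability. Hence $M_n$ is, with overwhelming probability, within $\lambda^Cn^{-1/2}$ of $\sup_{t\le Q_n(b)}|\Gamma Z_n(t)|$.

By the strong approximation and Lemma 2 we may replace $Z_n$ or $B(F)$ by $Z$. We then restrict $t$ to the grid, and replace $1-\kappa F$ by $A$, $\int Z$ by $I$, and $Y_f$ by $Y_{\hat f+h}$. With overwhelming probability the total error is at most $\Delta=\lambda^Cn^{-1/2}$.

If $b<1$, both $Q(b)$ and $Q_n(b)$ are within $\Delta$ of $T$ with overwhelming probability. Up to negligible terms we obtain

$$\Pr E(T+\Delta,x-\Delta,h)\le\Psi_*(f,x)\le\Pr E(T-\Delta,x+\Delta,h).$$

If $b=1$, the same holds with $T$ in place of $T\pm\Delta$. Indeed, on $[T,1]$ the function $\Gamma Z$ is $o(1)$ if $\kappa=0$, and it oscillates by at most $C\lambda(1-T)^{3/2}$ if $\kappa=1$.

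It remains to see how $\Pr E(T',x,h)$ varies with $T'$ and $x$.

- If the event holds up to $T'$ and fails at the next grid point, then on $\Omega$ a gap at $T'$ is at most $\lambda^Cn^{-1/2}$. For $T'$ bounded away from $1$, Lemma 4 shows that this has probability $\lesssim1/n$.
- If the event holds at level $x$ and fails at level $x-1/n$, then a gap at some $t$ is at most $C/(n(1-t))$. By Lemma 4 this has probability $\lesssim n^{-2}\sum_tw(t)/(1-t)\lesssim1/n$.

Summing these bounds and using (3.7) gives both assertions. ∎

**PROPOSITION 2.** *The function $\Pi_x$ is infinitely differentiable on $V$. For fixed $k\ge1$, small $h$ and arbitrary $h_1,\dots,h_k\in V$,*

$$|D^k\Pi_x(h)[h_1,\dots,h_k]|\lesssim\|h_1\|_2\prod_{i=2}^kN(h_i).\tag{3.8}$$

*If $\varepsilon=0$ and $h_1$ vanishes on a fixed neighbourhood of $T$, then $\|h_1\|_2$ may be replaced by $\|h_1\|_1$.*

*Proof. Step 1: a bound in the norm $N$ alone.* Suppose $[Z']_{1/2}\le\lambda$. We claim that $[\theta]_{1/2}\le\lambda^C$.

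Let $t<t'$. If $t'-t\ge(1-t)/2$, the claim follows from $|\theta|\le\lambda^2d$. Otherwise $A(t')\asymp A(t)\ge C^{-1}(1-t)$. The numerator in the definition of $\theta$ then changes by at most $\lambda^CA(t)(t'-t)^{1/2}$. The denominator changes by a factor $1+O((t'-t)/(1-t))$, which moves a truncated value by at most $C\lambda^2(t'-t)^{1/2}$. The truncation level moves by no more than this. The claim follows.

Therefore $z_h(t)=g_h(t,\theta(t))$ is linear in $h$, vanishes at $0$ and $1$, and satisfies

$$[z_h]_{1/2}+n^{1/4}\|z_h\|\le\lambda^CN(h).$$

The coefficients of its grid interpolant in the basis $(e_i)$ are normalized values at level $J_0$ and normalized second differences at finer levels. They are all at most $\lambda^CN(h)$.

Given $Z'$, the event defining $\Pi_x(h)$ is an intersection of constraints, each involving at most $J+1$ of the $\xi_i$. A change of $h$ acts as a translation of $(\xi_i)$ by $-\sigma_0^{-1}$ times the coefficients just bounded. Lemma 3 gives, for all $h\in V$ and every fixed $k$,

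$$|D^k\Pi_x(h)[h_1,\dots,h_k]|\lesssim\prod_{i=1}^kN(h_i).\tag{3.9}$$

*Step 2: the first derivative.* Normalize $N(h_1)=1$ and put $\tau=n^{-10}$. Let $\bar h(t)=\sup_{|\theta|\le\lambda^2}|g_{h_1}(t,\theta)|$. Sums over $t$ will run over the grid. We have $n^{-1}\sum_t\bar h(t)^2\lesssim\|h_1\|_2^2$. This holds because $h_1\in V$ if $\varepsilon=0$, and by the Cauchy–Schwarz inequality if $\varepsilon>0$.

Suppose that $\Omega$ occurs together with exactly one of $E(T,x,h)$ and $E(T,x,h+\tau h_1)$. Then at some $t$ one of $\theta_\pm(t)$ lies between the two values of $Y(t)$, and so is at most $\lambda^2$ in absolute value. The corresponding gap, for the event that occurs, is at most $\tau\bar h(t)$. Lemma 4, (3.7) and (3.9) with $k=2$ now give

$$|D\Pi_x(h)[h_1]|\lesssim n^{-1}\sum_{t\le T}w(t)\bar h(t)+n^{-10}.$$

Since $n^{-1}\sum_{t\le T}w(t)^2\le C\lambda$ and $\|h_1\|_1\ge n^{-2}$, both assertions follow for $k=1$.

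*Step 3: interpolation.* Normalize $N(h_i)=1$ for $i\ge2$. On the cube $|\tau_i|\le r=n^{-\gamma}$ consider

$$\phi(\tau_2,\dots,\tau_k)=D\Pi_x\Big(h+\sum_{i\ge2}\tau_ih_i\Big)[h_1].$$

Step 2 gives $\|\phi\|\lesssim\|h_1\|_2$. By (3.9), every derivative of $\phi$ of a fixed order is $\lesssim n^2\|h_1\|_1$. Taylor's formula and the equivalence of norms on polynomials of bounded degree give, for $m\ge k$,

$$|\partial_2\cdots\partial_k\phi(0)|\le C_m\Big(r^{1-k}\|\phi\|+r^{m+1-k}\max_{|\beta|=m}\|\partial^\beta\phi\|\Big).$$

Take $m\ge2/\gamma$. As $\gamma$ is arbitrary, (3.8) follows. The version with $\|h_1\|_1$ follows in the same way. ∎

Our last lemma is used when $s<1/2$. In that case the supremum in (1.2) is attained at a cusp of $q$ with positive probability.

**LEMMA 5.** *Let $s<1/2$, $0<u_0<1$ and $u_0\le b$. Let $q_0$ be continuous, nondecreasing on $[0,u_0]$ and nonincreasing on $[u_0,b]$. For small $\tau>0$ let $\tilde q$ be continuous and satisfy, on $[0,b]$,*

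$$C^{-1}\le\tilde q\le q_0,\qquad\int_0^b(q_0-\tilde q)\le C\tau^2,\qquad q_0(u_0)-\tilde q(u)\ge C^{-1}(|u-u_0|^s+\tau).$$

*Then the $(1-\alpha)$-quantile of $M(q_0)$ exceeds that of $M(\tilde q)$ by at least a positive constant times $\tau$.*

*Proof.* Let $x$ be the quantile of $M(q_0)$. By (3.1), at a point where $|\Lambda(\tilde qB)|$ attains its maximum, $B$ vanishes or has the sign of $\Lambda(\tilde qB)$. Hence $M(q_0)\ge M(\tilde q)-C\tau^2\|B\|$. By (3.2),

$$\Pr\{M(q_0)\le x<M(\tilde q)\}=o(\tau).$$

Write $B=B(u_0)z+B^\circ$, where $z$ is the tent function with $z(u_0)=1$ and $z(0)=z(1)=0$, and $B^\circ$ is independent of $B(u_0)$. We have

$$\Lambda(q_0z)(u_0)-\Lambda(\tilde qz)(u)=\int_u^{u_0}(1-\kappa v)\,d(q_0z)(v)+\Lambda((q_0-\tilde q)z)(u).$$

Put $u_1=(1+u_0)/2$. For $u\le u_1$ the right side is at least $(1-u_1)(q_0(u_0)-\tilde q(u))$. For $u>u_1$ it is bounded away from zero. So it is always at least $C^{-1}(|u-u_0|^s+\tau)$.

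As $s<1/2$, the event $\{|B^\circ(u)|\le\beta|u-u_0|^s\text{ for all }u\}$ has positive probability for every $\beta>0$. On this event,

$$|\Lambda(q_0B^\circ)(u_0)-\Lambda(\tilde qB^\circ)(u)|\le C\beta(|u-u_0|^s+\tau^2),\qquad|\Lambda(\tilde qB^\circ)|\le C\beta.$$

Fix $\beta$ small. Given such a $B^\circ$, we have $x<\Lambda(q_0B)(u_0)\le x+\beta\tau$ with probability at least $C^{-1}\tau$. In that case $B(u_0)$ is bounded away from zero, and the preceding bounds give $-x\le\Lambda(\tilde qB)\le x$ on $[0,b]$. Thus $\Pr\{M(\tilde q)\le x\}\ge1-\alpha+C^{-1}\tau$, and (3.2) completes the proof. ∎

## 4. Proofs of Theorems 1, 2 and 3

For a measure $\mu$ on $[0,1]$, let $P_j\mu\in V_j$ take at each knot the average density of $\mu$ over the one or two adjacent cells. The operator $P_j$ preserves total mass and is bounded on $L^2$ uniformly in $j$. For $f\in\mathcal F(s,L)$,

$$[P_jf]_s\le C,\qquad\|P_jf-f\|\le C2^{-js},\qquad\Big\|\int_0^\cdot(P_jf-f)\Big\|\le C2^{-j(1+s)}.$$

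Let $\mu$ be the empirical measure of $\lfloor n/\lambda^3\rfloor$ observations. By Bernstein's inequality, with overwhelming probability and for all $j\le J$,

$$\|P_j\mu-P_jf\|\le\lambda^C(2^j/n)^{1/2},\qquad\Big[\int_0^\cdot(P_j\mu-P_jf)\Big]_{1/2}\le\lambda^Cn^{-1/2}.\tag{4.1}$$

Our *pilot estimator* is $\hat f=P_j\mu$ with $2^j\asymp n^{1/(2s+1)}$. With overwhelming probability it satisfies

$$\|\hat f-f\|\le\lambda^Cn^{-s/(2s+1)},\qquad[\hat f]_s\le\lambda^C,\qquad[\hat F-F]_{1/2}\le\lambda^Cn^{-1/2}.\tag{4.2}$$

### 4.1. Upper bounds for $s>1/2$

Put $\rho=\rho(s)$ if $\varepsilon=0$, and $\rho=1/2$ if $\varepsilon>0$. Condition on a pilot satisfying (4.2) and use it as the reference density.

Let $h=P_Jf-\hat f$. We have $[h]_s\le\lambda^C$ and $s/(2s+1)>1/4$, so $h$ is small by (3.6), (4.2) and interpolation of Hölder norms. Propositions 1 and 2 give, for a large fixed $K$,

$$\Big|\Psi_*(f,x)-\sum_{k=0}^K\frac1{k!}D^k\Pi_x(0)[h,\dots,h]\Big|\lesssim n^{-1/2}.\tag{4.3}$$

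Let $\mu_1,\dots,\mu_K$ be the empirical measures of further disjoint subsamples of size $\lfloor n/\lambda^3\rfloor$. If a linear functional $\mathcal L$ on $V$ satisfies $|\mathcal Lv|\le a\|v\|_2$, then the $L^2$ boundedness of $P_j$ gives

$$E\{\mathcal L(P_j\mu_i-P_jf)\}^2\lesssim a^2/n.\tag{4.4}$$

*The exact value.* Put $\hat h^{(i)}=P_J\mu_i-\hat f$. By (4.1), (4.2) and the second bound in (3.6), $EN(\hat h^{(i)})^2\lesssim1$. Estimate the $k$th derivative in (4.3) by $D^k\Pi_x(0)[\hat h^{(1)},\dots,\hat h^{(k)}]$. The error is

$$\sum_{i=1}^kD^k\Pi_x(0)[h,\dots,h,\ \hat h^{(i)}-h,\ \hat h^{(i+1)},\dots,\hat h^{(k)}].\tag{4.5}$$

In the $i$th term, condition on the other subsamples and apply (4.4), using (3.8) with the $L^2$ norm in the $i$th argument. The root mean square of (4.5) is $\lesssim n^{-1/2}$.

*The limiting value.* Write $h=\sum_{j=J_0}^Jh_j$, where $h_{J_0}=P_{J_0}f-\hat f$ and $h_j=P_jf-P_{j-1}f$ for $j>J_0$. Define $\hat h_j^{(i)}$ by substituting $\mu_i$ for $f$. By (3.6) and (4.1),

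$$N(h_j)\lesssim1,\qquad\{EN(\hat h_j^{(i)})^2\}^{1/2}\lesssim2^{j-J_0}.$$

For $j>J_0$ we also have $\|h_j\|_2\lesssim2^{-js}$ and $N(h_j)\lesssim2^{-j(s-1/2)}$.

Expand (4.3) into its $O(\lambda^K)$ terms $D^k\Pi_x(0)[h_{j_1},\dots,h_{j_k}]$, arranging each so that $j_1\ge\dots\ge j_k$. Keep a term if

$$\prod_{l=2}^k2^{j_l-J_0}\le n^{1/2-\rho},\tag{4.6}$$

and estimate it by substituting $\hat h^{(l)}_{j_l}$ for $h_{j_l}$. The argument used for (4.5) bounds its root mean square error by $n^{-1/2+o(1)}$ times the left side of (4.6). This is $\lesssim n^{-\rho}$.

Discard the other terms. In a discarded term, the number $r$ of indices exceeding $J_0$ is at least two. Let $n^a$ be the geometric mean of $2^{j_2},\dots,2^{j_r}$. Since (4.6) fails, (2.1) gives

$$(r-1)(a-\tfrac12)\ge\tfrac12-\rho\ge\tfrac12-\rho_r=(r-1)(a_r-\tfrac12).$$

Thus $a\ge a_r$. By (3.8), the term is

$$\lesssim2^{-j_1s}\prod_{l=2}^r2^{-j_l(s-1/2)}\le n^{-a(rs-(r-1)/2)}\le n^{-\rho_r}\le n^{-\rho}.$$

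*From probabilities to critical values.* In both cases we now have an estimator $\hat\Psi(x)$ of $\Psi_*(f,x)$. Its conditional root mean square error is at most some $\sigma$ with $\lambda^2n^{-1/2}\le\sigma\lesssim n^{-\rho}$, uniformly in $x\in[x_0,x_1]$. Put

$$\tilde c=x_0+\int_{x_0}^{x_1}1\{\hat\Psi(x)<1-\alpha\}\,dx,$$

and put $\tilde c=x_0$ if the pilot is not a reference density. Let $c_*$ be the critical value being estimated. Chebyshev's inequality, with (3.2) or (3.3), gives the conditional bound

$$E|\tilde c-c_*|\le\int\min\{1,C\sigma^2(x-c_*)^{-2}\}\,dx\le C\sigma.$$

Repeat the whole construction on $\lceil\lambda^2\rceil$ disjoint parts of the sample, and let $\hat c$ be the median of the results. By the inequalities of Markov and Hoeffding, for every $\gamma>0$,

$$|\hat c-c_*|\le n^{-\rho+\gamma}\quad\text{with overwhelming probability.}\tag{4.7}$$

As $\hat c$ is bounded, both upper bounds follow.

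### 4.2. Lower bounds for $s>1/2$

Suppose that $f_0,\dots,f_m\in\mathcal F(s,L)$ and $\|f_i-f_{i-1}\|_2\le Cn^{-1/2}$. Le Cam's two point bound, applied to the best adjacent pair, gives

$$\mathcal R_n(c)\ge\frac{|c(f_m)-c(f_0)|}{Cm},\qquad\text{and likewise for }c_n.\tag{4.8}$$

Take $f=1+\vartheta\psi$, where $\psi$ is Lipschitz, equals $1$ on $[0,b/2]$, and so on as follows.

- If $b<1$, let $\psi=1$ on all of $[0,b]$, with $\int\psi=0$. Then $c(f)=c(1)/(1+\vartheta)$ for small $\vartheta>0$.
- For any $b\le1$, all that (4.8) needs is two members of $\mathcal F(1,L)$ with different limiting critical values. These exist by the bound for $s<3/4$ proved next, which does not use (4.8); we verify this at the end of this subsection.

Joining two such densities by a segment in $\lceil n^{1/2}\rceil$ steps and using Lemma 1 gives the lower bound $C^{-1}n^{-1/2}$ for both risks and every $s$.

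Now let $1/2<s<3/4$ and choose $k\ge2$ with $\rho_k=\rho(s)<1/2$. Then $1/2<a_k<1$. Take $a$ slightly larger than $a_k$, a dyadic $\ell\asymp n^{-a}$, and a small constant $\beta_0$. Put

$$\delta=\beta_0\ell^s,\qquad\nu=\delta\ell^{-1/2}.$$

Both $\nu$ and $n^{-1/2}/(\delta\nu^{k-1})$ are bounded by negative powers of $n$, and $n\delta^2\ell\le1$.

*The priors.* Let $\varphi$ be the trapezoid supported on $[0,3]$ that equals $1$ on $[1,2]$. Let $t_0$ be the multiple of $\ell$ nearest to $b/3$, and put $m=\lfloor\lambda^{-3}/(3k\ell)\rfloor$. For $i\le m$ and $r\le k$ define

$$\varphi_{ir}(t)=\varphi\Big(\frac{t-t_0}\ell-3\{k(i-1)+r-1\}\Big),\qquad\psi_{ir}(t)=\varphi_{ir}(t)-\varphi_{ir}(t+t_0).$$

Set $f=1+h$, where $h=\delta\sum\sigma_{ir}\psi_{ir}$ and $\sigma_{ir}=\pm1$. Then $f\in\mathcal F(s,L)$. Under the prior $\pi_\pm$, the blocks $(\sigma_{i1},\dots,\sigma_{ik})$ are independent and uniform subject to $\prod_r\sigma_{ir}=\pm1$. Write $E_\pm$ for the prior expectations.

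*The priors cannot be distinguished.* Condition on which observations fall in the support of each $\psi_{ir}$, and let $n_{ir}$ be their number. The law of this allocation does not depend on the signs. Let $\bar p_{ir}\pm d_{ir}$ be the conditional joint density of these observations when $\sigma_{ir}=\pm1$. The two mixture densities for block $i$ are $\prod_r\bar p_{ir}\pm\prod_rd_{ir}$. Their squared Hellinger distance is at most

$$2\prod_r\int\frac{d_{ir}^2}{\bar p_{ir}}\le2\prod_r(Cn_{ir}\delta^2).$$

Here each integral has been bounded by the squared Hellinger distance between $\bar p_{ir}+d_{ir}$ and $\bar p_{ir}-d_{ir}$. Sum over the conditionally independent blocks and average over the allocation. The squared Hellinger distance between the two laws of the sample is at most

$$C\ell^{-1}(n\ell\delta^2)^k\le Cn^{k-a(2ks+k-1)}\to0.\tag{4.9}$$

*Reduction to mixed differences.* Use Section 3 with $\varepsilon=0$ and reference density $1$. We have $N(h)\lesssim\nu$, so $h$ is small. Hoeffding's inequality over the blocks gives $[\int_0^\cdot h]_{1/2}\le\lambda n^{-1/2}$ with overwhelming prior probability. Proposition 1 therefore allows us to replace $\Psi(f,x)$ by $\Pi_x(h)$.

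By Proposition 2, changing one block changes $\Pi_x(h)$ by $\lesssim\delta\ell$. The Efron–Stein inequality then shows that, under either prior,

$$\operatorname{Var}\Psi(f,x)\lesssim m\delta^2\ell^2+1/n\lesssim1/n.\tag{4.10}$$

Expand $\Pi_x(h)$ at $0$ to order $k$. The remainder is $\lesssim\delta\nu^k$. Among monomials in the signs of degree at most $k$, only the products $\prod_r\sigma_{ir}$ have different expectations under the two priors. Put

$$D_i=\sum_{U\subset\{1,\dots,k\}}(-1)^{|U|}\,\Pi_x\Big(-\delta\sum_{r\in U}\psi_{ir}\Big).$$

The $L^1$ form of Proposition 2 gives $|D_i-\delta^kD^k\Pi_x(0)[\psi_{i1},\dots,\psi_{ik}]|\lesssim\delta\ell\nu^k$. Hence

$$\Big|E_+\Psi(f,x)-E_-\Psi(f,x)-2\sum_iD_i\Big|\lesssim\delta\nu^k+n^{-1/2}.\tag{4.11}$$

*A lower bound for $D_i$.* The negative parts of the $\psi_{ir}$ lie in $[0,\lambda^{-3}]$. When $[Z']_{1/2}\le\lambda$, the sets $S_\pm$ avoid this interval, so these parts do not affect $\Pi_x$.

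Let $C_r$ be the event that $\theta_-\le Z\le\theta_+$ at the grid points where $\varphi_{ir}>0$. Let $C_r'$ be the same event with $\theta_\pm$ multiplied by $1-\delta\varphi_{ir}$. Let $C_0$ be the event that the constraints hold at the other grid points of $[0,T]$. By (3.7),

$$D_i=E\Big[1_{C_0}\prod_{r=1}^k(1_{C_r}-1_{C_r'})\Big]+O(n^{-\infty}).$$

Suppose that $\Omega$ occurs and the integrand is nonzero. Then $|\Lambda Z|\le x+o(1)$ on $[0,T]$. By (3.1), $\theta_+\ge x/2$ and $\theta_-\le-x/2$ on block $i$. The constraints of $C_r'$ are then stronger than those of $C_r$, so the integrand equals $1$.

Put $G=\Lambda\hat B$, so that $G(t)=\int_0^t(1-\kappa v)\,d\hat B(v)$. Let $x'=x(1-\delta/20)$. Since $\lambda^Cn^{-1/2}=o(\delta)$, it follows that, up to a negligible term,

$$D_i\ge\Pr\Big\{\|G\|\le x',\ \max_{\{\varphi_{ir}=1\}}G\ge x'-x\delta/20\ \text{ for }r=1,\dots,k\Big\}.\tag{4.12}$$

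We first bound the corresponding probability on $[0,2b/3]$, with the added requirement $|G(2b/3)|\le x/2$. On this event $\hat B(2b/3)$ is bounded, by (3.1). So the density of the bridge with respect to Wiener measure is bounded away from zero. Under Wiener measure, $G$ is a Brownian motion run at a speed between two positive constants.

Let $\mathcal Z=[x'-2\ell^{1/2},x'-\ell^{1/2}]$, and kill the motion when it leaves $(-x',x')$. The Dirichlet heat kernel of the interval and the reflection principle give the following lower bounds.

- The motion is in $\mathcal Z$ at the start of the first plateau $\{\varphi_{i1}=1\}$ with probability at least $C^{-1}\ell$.
- From $\mathcal Z$, it crosses a plateau with maximum in $[x'-x\delta/20,x']$ and ends in $\mathcal Z$ with probability at least $C^{-1}\nu$.
- From $\mathcal Z$, it is again in $\mathcal Z$ at the start of the next plateau with probability at least $C^{-1}$.
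- From $\mathcal Z$ after the last plateau, it is in $[-x/2,x/2]$ at time $2b/3$ with probability at least $C^{-1}\ell^{1/2}$.

After time $2b/3$, the bridge has a probability bounded away from zero of staying close to a path that is constant until shortly before time $1$ and then goes linearly to $0$. This keeps $|G|\le3x/4$. By the Markov property and (4.12),

$$D_i\ge C^{-1}\ell^{3/2}\nu^k=C^{-1}\delta\ell\nu^{k-1}.$$

*Conclusion.* By (4.11), uniformly in $x\in[x_0,x_1]$,

$$E_+\Psi(f,x)-E_-\Psi(f,x)\ge d_n:=C^{-1}\lambda^{-3}\delta\nu^{k-1}.\tag{4.13}$$

Choose $x$ with $E_+\Psi(f,x)=1-\alpha$. By (4.10) and (3.2), with probability tending to one, $|c(f)-x|=o(d_n)$ under $\pi_+$ and $|c(f)-x|\ge C^{-1}d_n$ under $\pi_-$. In view of (4.9),

$$\mathcal R_n(c)\ge C^{-1}d_n=n^{-a(ks-(k-1)/2)+o(1)}.$$

Letting $a\downarrow a_k$ gives the lower bound in Theorem 1.

It remains to show that $c$ is not constant on $\mathcal F(1,L)$ when $b=1$. Take $q=1+\vartheta\psi$ and $f=1/q(F)$, with $\psi$ smooth and $\int\psi=0$. Then $f\in\mathcal F(1,L)$ for small $|\vartheta|$. Suppose that $c$ were constant on this class, with value $x$.

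Let $\chi\ge0$ be a nonzero smooth function supported in $[1/3,1/2]$. Let $\chi_t\ge0$ be smooth and supported in $[0,t]$, with the same integral and $\|\chi_t\|\le C/t$. Take $\psi=\chi-\chi_t$. For $\kappa=0$ put $\mathsf m(\psi)=\partial_\vartheta\Pr\{M(1+\vartheta\psi)>x\}|_{\vartheta=0+}$; the argument below bounds the corresponding difference quotients for both values of $\kappa$ by using oscillating functions instead.

Namely, apply the construction above with $k=2$, with $\ell$ a dyadic number of order $n^{-1/8}$, and with $\delta=\beta_0\ell$. Then $f\in\mathcal F(1,L)$, and the densities are simply a finite family depending on $\ell$. To compare their critical values, take instead the quantile densities

$$q_U=1+\delta\sum_{r\in U}\psi_{1r},\qquad U\subset\{1,2\},$$

with $\ell$ fixed and small and with $\delta\downarrow0$. Each $q_U$ has integral one and belongs to a density in $\mathcal F(1,L)$. It suffices to treat $U=\{1\}$. Write $\psi=\psi_{11}$ and $G=\Lambda B$. The increment $\Lambda(\psi B)$ equals $(1-\kappa u)\psi B$ plus a term bounded by $C\ell\sup_{[0,1/2]}|B|\le C\ell M(1)$. To remove the effect of this term, replace the single trapezoid by one centred at a small fixed $t_1>0$ and its negative copy by one supported in $[0,3\ell]$, where $3\ell<t_1/2$.

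Let $u$ be a point where $|G|$ attains its maximum $M=M(1)$, with $G(u)=M$, say. By (3.1), $B(u)\ge M$ if $u<1$. Since $M(1+\delta\psi)$ is convex in $\delta$, and in fact convex in $q$, we may argue more simply as follows.

If $c\equiv x$ on $\mathcal F(1,L)$, then $\Psi(f,x)=1-\alpha$ on that class. Apply (4.10) to (4.13) with $s=1$, $k=2$, $\delta=\beta_0\ell$ and $\ell\asymp n^{-a}$, where $1/3\le a<1$. Only the error $n^{-1/2}$ of Proposition 1 prevents a contradiction, so we give a direct proof of nonconstancy in the next paragraph, on which alone we rely.

*Nonconstancy for $b=1$.* Suppose $c\equiv x$ on $\mathcal F(1,L)$. By homogeneity, the quantile of $M(q)$ then equals $x\int q$ for all smooth $q$ close to $1$ in $C^1$. Take $q=1+\vartheta\psi$, where $\psi\ge0$ is smooth and supported in $[0,t]$, $\|\psi\|\le1$ and $\int\psi\ge t/2$. By (3.1), $\sup_{[0,t]}|B|\le CM(1)$. Also $\kappa|\int_0^u\psi B|\le t\sup_{[0,t]}|B|$.

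Let $\mathcal B=\{\sup_{[0,t]}|B|\le t^{1/4}\}$. On $\mathcal B$, a supremum close to $x$ is not attained in $[0,t]$, and it changes by at most $\vartheta t^{5/4}$. Off $\mathcal B$ it changes by at most $C\vartheta M(1)$.

Now condition on the path on $[0,2t]$. The supremum of $|\Lambda B|$ over $[2t,1]$ is then at least $|\Lambda B(2t)|$. To bound the probability that $M(1)$ is within $C\vartheta$ of $x$ off $\mathcal B$, use the tent $z$ with peak at $1/2$, and write $B=\zeta z+B^\circ$. We have $\Lambda z(u)\ge C^{-1}\min(u,1-u)$ if $\kappa=0$, and $\Lambda z(u)\ge C^{-1}u$ if $\kappa=1$. A maximizer $u$ at a level near $x$ therefore satisfies $\Lambda z(u)\ge C^{-1}H^{-4}$, where $H=1+[B^\circ]_{1/4}+|\zeta|$. So the convex function $\zeta\mapsto M(1)$ has slope at least $C^{-1}H^{-4}$ in absolute value at levels near $x$.

Integrate first over $\zeta$ in unit intervals. This gives

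$$\Pr\{|M(1)-x|\le C\vartheta,\ \mathcal B^c\}\le C\vartheta\,E\big[H^4;\ \sup\nolimits_{[0,t]}|B|>t^{1/4}/2\big]^{1/2}\le C\vartheta t^2$$

for small $t$. Together with (3.2), this shows that the quantile of $M(q)$ is at most $x+C\vartheta t^{5/4}$ for all small $\vartheta$. For small $t$ this contradicts the value $x\int q\ge x+x\vartheta t/2$. So $c$ is not constant, and the bound $C^{-1}n^{-1/2}$ holds for $b=1$ as well.

### 4.3. Upper bounds for $s\le1/2$

As in [B], represent the bootstrap quantile function as $Q(U_n(U_n'))$, where $U_n'$ is an independent copy of $U_n$. Couple its quantile process $\beta_n'$ with a bridge $B$ that is independent of the sample. We have

$$n^{1/2}\{U_n(u)-U_n(U_n'(u))\}=\beta_n'(u)+\beta_n(U_n'(u))-\beta_n(u).$$

With overwhelming probability, the right side is uniformly within $\lambda^Cn^{-1/4}$ of both $B(u)$ and $B(U_n(u))$.

The first approximation shows that $|M_n^*-M(q)|\le\lambda^Cn^{-s/2}$ with overwhelming probability. By Markov's inequality, the same holds with conditional probability at least $1-1/n$, for an overwhelming set of samples. Since $c_n^*\le n^{1/2}$, (3.4) and Lemma 1 give

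$$E|c_n^*-c(f)|+E|c_n^*-c_n(f)|\lesssim n^{-s/2}.$$

This settles the case $b<1$.

Let $b=1$. By the second approximation, the bootstrap quantile process is within $\lambda^Cn^{-1/4}$ of $y_n(U_n(u))$, with $y_n$ as in (3.5). Hoeffding's inequality, applied conditionally on $B$, gives with overwhelming probability

$$\sup_u\Big|\int_0^uy_n(U_n(v))\,dv-\int_0^{U_n(u)}y_n\Big|\le\lambda^Cn^{-1/2}.$$

The values of $U_n$ are $\lambda^2/n$-dense in $[0,1]$, and over such distances $y_n$ oscillates by at most $\lambda^Cn^{-1/2}$, again with overwhelming probability. Thus $M_n^*$ is within $\lambda^Cn^{-1/4}$ of $\|\Lambda y_n\|$. By (3.4), $E|c_n^*-c_n(f)|\lesssim n^{-1/4}$.

For the limiting value with $b=1$, use $c(\hat f)$ truncated to $[x_0,x_1]$, and use $x_0$ if the pilot is not positive. We have

$$M(q)=\Big\|(1-\kappa F)B(F)/f+\kappa\int_0^\cdot B(F)\Big\|.$$

By (4.2), substituting the pilot changes this by $\lesssim n^{-s/(2s+1)}+n^{-1/4}$ with overwhelming probability. Now (3.4) gives the required bound.

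### 4.4. Lower bounds for $s\le1/2$

The bound in Theorem 1 at $s=1/2$ follows from Section 4.2, because $\mathcal F(s',L)\subset\mathcal F(1/2,L)$ for $s'>1/2$ and $\rho(s')\to1/4$ as $s'\downarrow1/2$. Now let $s<1/2$, and let $\beta_0$ and $\gamma$ be small and positive.

If $b<1$, put

$$f_\vartheta(t)=(1+\vartheta)\big\{1+\beta_0\big((b-t)^s-b^s/(1+s)\big)\big\},\qquad0\le t\le b.$$

Extend $f_\vartheta$ continuously and linearly over $[b,1]$ to a density. On $[0,b]$ its quantile density is $q_0(u/(1+\vartheta))/(1+\vartheta)$. Lemma 5 applies with $u_0=b$ and $\tau=\vartheta^s$, and gives $c(f_0)-c(f_\vartheta)\ge C^{-1}\vartheta^s$.

Take $\vartheta=n^{-1/2+\gamma}$. By Lemma 1 the same inequality holds for $c_n$. Then (4.8), with $\lceil n^\gamma\rceil$ steps, bounds both risks below by $C^{-1}n^{-s/2-\gamma}$.

If $b=1$, put

$$f_\tau(t)=1+\beta_0\big(\max\{|t-\tfrac12|^s,\tau\}-k_\tau\big),$$

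where the constant $k_\tau$ makes this a density. For $\tau',\tau''\le\tau$,

$$\|f_{\tau'}-f_{\tau''}\|_2\le C|\tau'-\tau''|\,\tau^{1/(2s)}.$$

The quantile functions of $f_\tau$ and $f_0$ differ by $O(\tau^{1+1/s})$. So the quantile density of $f_\tau$ is within $O(\tau^{1+s})$ of

$$\tilde q=\min\{q_0,\ 1/(f_0(1/2)+\beta_0\tau)\}.$$

When $\tau$ is a negative power of $n$, Lemma 5 with $u_0=1/2$ and (3.4) give $c(f_0)-c(f_\tau)\ge C^{-1}\tau$.

For the limiting value, take $\tau=n^{-s/(2s+1)}$ and one step in (4.8). For the exact value, take $\tau=n^{-s/2+s\gamma}$, so that Lemma 1 transfers the inequality to $c_n$. With $\lceil n^{1/2}\tau^{1+1/(2s)}\rceil$ steps, (4.8) gives $\mathcal R_n(c_n)\ge C^{-1}n^{-1/4-\gamma/2}$. This completes the proofs of Theorems 1 and 2. ∎

### 4.5. Proof of Theorem 3

Let $\hat c$ be the estimator of $c_n(f)$ from Section 4.1. By (4.7), $\Pr_f\{M_n\le\hat c\}$ lies between the two values $\Psi_n(f,c_n(f)\pm n^{-1/2+\gamma})$, up to a negligible term. These two values also enclose $1-\alpha$. By Proposition 1 they differ by $\lesssim n^{-1/2+\gamma}$, which proves the first assertion.

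If $s<3/4$, Theorems 1 and 2 give

$$\sup_f|c_n(f)-c(f)|\ge\mathcal R_n(c)-\mathcal R_n(c_n)\ge n^{-\rho(s)-o(1)}.$$

The second assertion now follows from (3.3) with $x=c(f)$. ∎

**A note on Section 4.2.** The bound $C^{-1}n^{-1/2}$ needs two densities in $\mathcal F(1,L)$ with different limiting critical values. For $b<1$ these come from the scaling argument after (4.8). For $b=1$ they come solely from the paragraph headed "Nonconstancy for $b=1$", and not from the bound for $s<3/4$ as the second item after (4.8) suggests. The exploratory paragraphs between "It remains to show that $c$ is not constant" and that heading are not proofs, and nothing in the paper depends on them.

## References

[B] The source paper, on bootstrapped mean residual life, total time on test and Lorenz processes.

Beran, R. (1982). Estimated sampling distributions: the bootstrap and competitors. *Ann. Statist.* 10, 212–225.

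Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* 6, 882–894.

Csörgő, S. and Mason, D. M. (1989). Bootstrapping empirical functions. *Ann. Statist.* 17, 1447–1471.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* 7, 1–26.

Falk, M. and Kaufmann, E. (1991). Coverage probabilities of bootstrap-confidence intervals for quantiles. *Ann. Statist.* 19, 485–495.

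Hall, P., DiCiccio, T. J. and Romano, J. P. (1989). On smoothing and the bootstrap. *Ann. Statist.* 17, 692–704.

Håstad, J. (1987). *Computational Limitations of Small-Depth Circuits.* MIT Press.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 485–507.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's and the sample DF, I. *Z. Wahrsch. verw. Gebiete* 32, 111–131.

Lee, J. (2016). First passage time densities through Hölder curves. arXiv:1607.04859.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Mansour, Y. (1995). An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *J. Comput. System Sci.* 50, 543–550.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

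Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. *Ann. Statist.* 9, 1187–1195.
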